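# Plant-independent stage costs for global stabilization by discounted optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic discrete-time systems with bounded inputs, controlled by minimizing an infinite-horizon discounted cost. The stage cost is continuous and positive definite in the state. The existing general theory gives semiglobal practical stability as the discount factor tends to one. We ask which stage costs, chosen without knowledge of the plant, do better. Call a plant controllable if every state can be steered to the origin, and small states can be steered there in a bounded number of steps with small inputs.

In dimension at least two, a stage cost gives *global* practical stability for every controllable plant if and only if it is constant outside a compact set of states. Suppose further that the cost is monotone in the magnitude of each coordinate. It then gives *global asymptotic* stability for every controllable real-analytic plant, above a plant-dependent discount threshold, if and only if, in addition, the ratio of its values at distances $r$ and $r^2$ from the origin stays bounded as $r\to0$. An explicit logarithmic cost qualifies. If this ratio tends to one, any prescribed discount factor is stabilizing for such a plant once the cost is saturated at a low enough level. No monotone cost is asymptotically stabilizing for all asymptotically controllable polynomial plants.

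## I. INTRODUCTION

Dynamic programming and reinforcement learning commonly weight the stage cost at time $k$ by $\gamma^k$, with $\gamma\in(0,1)$. With a bounded stage cost, this makes the Bellman operator a contraction. It also allows the optimizer to postpone an expensive maneuver forever, so the optimal inputs need not stabilize the plant.

Building on [3], Postoyan, Buşoniu, Nešić and Daafouz [1], [2] proved that the stability of the undiscounted optimal loop survives discounting semiglobally and practically. In their theorem, a larger set of initial states or a smaller residual error calls for a value of $\gamma$ closer to one. Asymptotic stability is known when the value function is at most a suitable multiple of the stage cost, or of a measure detectable from it, throughout the region of interest [2], [4]–[7]. One can also tailor the cost to the plant, using a control Lyapunov function [8] or, in undiscounted problems, a homogeneous approximation [9] or a controllability estimate [10]. Failures of particular costs are documented in [11]–[13].

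These results leave open a question that matters most when no model is available: *which stage costs are globally stabilizing whatever the controllable plant is?* We prove the following. The necessity statements require state dimension $n\geq2$.

- Saturating the stage cost removes the word "semiglobal". One discount factor then serves the entire null-controllable region (Theorem 1). In [1], saturated costs require an extra uniform finite-time controllability assumption, whose relaxation is left open there. That assumption is not needed here.
- Among continuous positive definite stage costs, only the saturated ones achieve this for all controllable plants (Theorem 2).
- Among monotone stage costs, a single index $\Lambda$, computed at the origin, decides whether the word "practical" can also be removed for all controllable analytic plants. The condition is $\Lambda<\infty$ (Theorem 3). An example is
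$$
\ell_{\log}(x,u):=\frac{1}{\max\{1,\ \ln(1/|(x,u)|)\}},\qquad \ell_{\log}(0,0):=0. \tag{1}
$$
- For the same costs and plants, lowering the saturation level can replace the requirement that $\gamma$ be close to one exactly when $\Lambda=1$ (Theorem 4).

Two ingredients are borrowed. The comparison of $(1-\gamma)V_\gamma$ with the stage cost, where $V_\gamma$ is the value function, is the Lyapunov argument of [1], [4], [5]. Also, where the stage cost is constant, the discounted problem resembles the Kruzhkov transform of a minimum-time problem [14]. Zubov's method [15] applies that transform to an undiscounted cost to describe the null-controllable region. To our knowledge, the global results with a constant discount factor, the characterizations and the plants that prove necessity are new.

Sections II and III fix the notation and the problem. Section IV bounds the undiscounted cost, and Section V analyzes the discounted problem. Sections VI–VIII contain the three characterizations. Section IX treats plants that are not locally controllable, and Section X concludes.

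## II. PRELIMINARIES

We write $|\cdot|$ for the maximum norm, and all balls refer to this norm. Subscripts on $x$ and $u$ denote coordinates, and $e_i$ is the $i$-th unit vector. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. We use two classical results.

*Fact 1 (Whitney [16]):* Let $G:\mathbb R^d\to\mathbb R^p$ and $\epsilon:\mathbb R^d\to(0,\infty)$ be continuous. There is a real-analytic $F$ with $|F(z)-G(z)|<\epsilon(z)$ for all $z$.

*Fact 2 ([17], [18]):* Let the graph of $\theta:(0,r_0)\to(0,\infty)$ be defined by a first-order formula over the reals, built from polynomials and from real-analytic functions restricted to compact boxes. Then $\theta(r)/r^q$ has a finite positive limit as $r\to0$, for some rational $q$.

## III. PROBLEM STATEMENT

A *plant* is a system
$$
x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb R^n,\quad u(k)\in U:=[-1,1]^m,
$$
with $f$ continuous and $f(0,0)=0$. The dimensions $n,m\geq1$ are fixed. The plant is *analytic* if $f$ extends to a real-analytic map on $\mathbb R^{n+m}$. For $\gamma\in(0,1]$, let
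$$
V_\gamma(x):=\inf_{u(\cdot)}\ \sum_{k=0}^\infty\gamma^k\ell(x(k),u(k)),\qquad x(0)=x.
$$
We attach to the stage cost $\ell$ the nondecreasing functions
$$
\rho(r):=\inf_{|x|\geq r,\ u\in U}\ell(x,u),\qquad \bar\rho(r):=\max_{|(x,u)|\leq r,\ u\in U}\ell(x,u).
$$
The next assumption is in force throughout.

**Assumption 1:** The function $\ell:\mathbb R^n\times U\to[0,\infty)$ is continuous, $\ell(0,0)=0$, and $\rho(r)>0$ for all $r>0$.

Note that $\rho\leq\bar\rho$, that $\bar\rho(r)\to0$ as $r\to0$, and that $\rho(|x|)\leq V_\gamma(x)\leq V_1(x)$.

The total cost is lower semicontinuous on the compact space of input sequences, so the infimum is attained. An *optimal solution* is a solution generated by any minimizing sequence. If $V_\gamma(x(0))<\infty$, the tails of an optimal solution are optimal, and the Bellman equation gives
$$
\gamma\big[V_\gamma(x(k))-V_\gamma(x(k+1))\big]=\ell(x(k),u(k))-(1-\gamma)V_\gamma(x(k)). \tag{2}
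$$
In particular, $V_\gamma(x(k+1))\leq V_\gamma(x(k))/\gamma$.

The *null-controllable region* $\mathcal D$ is the set of states from which some solution converges to the origin. No controller can have a larger basin of attraction. Continuity of $f$ and a finite covering give the following property.

**(C)** For every compact $\mathcal C\subset\mathcal D$ and every neighborhood of the origin, the states of $\mathcal C$ can be steered into that neighborhood in a uniformly bounded number of steps, along uniformly bounded solutions.

If $\mathcal D$ contains a neighborhood of the origin, it is open. We then define on $\mathcal D$
$$
\omega(x):=|x|\Big(1+\frac1{\operatorname{dist}(x,\mathbb R^n\setminus\mathcal D)}\Big),
$$
with $\omega(x)=|x|$ when $\mathcal D=\mathbb R^n$. The sublevel sets of $\omega$ are compact subsets of $\mathcal D$. For $\beta\in\mathcal{KL}$ and $\delta\geq0$, the property we seek is that every optimal solution with $x(0)\in\mathcal D$ satisfies
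$$
|x(k)|\leq\max\{\beta(\omega(x(0)),k),\ \delta\}\qquad\forall k\geq0. \tag{3}
$$
With $\delta=0$, this is asymptotic stability with the largest possible basin.

**Definition 1:** A plant is *locally controllable* if there is an integer $N$ such that, for each $\epsilon>0$, all states in some neighborhood of the origin can be steered to the origin in $N$ steps with $|u(k)|\leq\epsilon$. It is *controllable* if, moreover, $\mathcal D=\mathbb R^n$.

For a continuously differentiable plant, a controllable linearization at the origin implies local controllability, by the implicit function theorem. The converse fails, as Example 1 shows.

**Definition 2:** The stage cost is *saturated* if there are a compact set $K$ and a constant $\nu$ such that $\ell(x,u)=\nu$ for all $x\notin K$ and $u\in U$. It is *monotone* if $\ell(z)\leq\ell(z')$ whenever $|z_i|\leq|z_i'|$ for all $i$, where $z=(x,u)$. Its *index* is
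$$
\Lambda:=\limsup_{r\to0}\frac{\bar\rho(r)}{\rho(r^2)}\in[1,\infty].
$$

For a saturated cost, $\nu>0$, $\rho\leq\nu$, and $K$ is a neighborhood of the origin. Monotone costs include diagonal quadratic costs, weighted $p$-norms, the homogeneous costs of [9], and nondecreasing functions of these.

The following discounted counterpart of the examples in [9], [11] shows that increasing $\gamma$ cannot make up for a poor choice of $\ell$.

*Example 1:* Consider the nonholonomic integrator
$$
x_1^+=x_1+u_1,\qquad x_2^+=x_2+u_2,\qquad x_3^+=x_3+x_1u_2-x_2u_1.
$$
It is controllable: once $x_1=x_2=0$, the inputs $(a,0),(0,b),(-a,-b)$ add $ab$ to $x_3$. Let $\ell=x_3^2+E$, where $E=x_1^2+x_2^2+u_1^2+u_2^2$.

From the state $(0,0,r)$ with $r>0$, we have $|x_3(k)-r|\leq\frac12\sum_{j<k}E(j)$, hence $x_3(k)^2\geq r^2-r\sum_{j<k}E(j)$. The total cost is therefore at least
$$
\frac{r^2}{1-\gamma}+\Big(1-\frac{r\gamma}{1-\gamma}\Big)\sum_{k\geq0}\gamma^kE(k).
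$$
For $r<(1-\gamma)/\gamma$, the only optimal input is zero and the state never moves. No $\gamma<1$ is asymptotically stabilizing. $\square$

## IV. BOUNDS FOR THE UNDISCOUNTED PROBLEM

The next lemma converts controllability into bounds on the cost. In item (b), the plant influences only constants. This is what allows a single stage cost to serve all analytic plants.

**Lemma 1:** Let the plant be locally controllable in $N$ steps.

(a) For each compact $K\subset\mathcal D$, there is $\alpha\in\mathcal K_\infty$ with $V_1(x)\leq\alpha(|x|)$ on $K$.

(b) If the plant is analytic and $\Lambda<\infty$, there is an integer $j\geq1$ with the following property. For each $C>\Lambda^j$, every sufficiently small $x$ can be steered to the origin in $N$ steps with $\ell(x(k),u(k))\leq C\rho(|x|)$ for all $k<N$.

**Proof.** For small $r>0$, define
$$
\theta(r):=\sup_{|x(0)|\leq r}\ \min\Big\{\max_{k<N}|(x(k),u(k))|\ :\ x(N)=0\Big\}.
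$$
The minimum is over a nonempty compact set of input sequences. By local controllability and continuity, $\theta(r)\to0$ as $r\to0$.

Thus $V_1(x)\leq N\bar\rho(\theta(|x|))\to0$ as $x\to0$. By (C), $V_1$ is also bounded on $K$. These two properties give (a).

For (b), all states entering the definition of $\theta$ lie in a compact box, and $\theta(r)\geq r>0$. Fact 2 applies, and $q>0$ because $\theta(r)\to0$. Hence there is $j\geq1$ with $\theta(r)\leq r^{2^{-j}}$ for small $r$. Put $r_i:=r^{2^{-i}}$. Since $\rho\leq\bar\rho$,
$$
\frac{\bar\rho(\theta(r))}{\rho(r)}\leq\frac{\bar\rho(r_j)}{\rho(r_0)}\leq\prod_{i=1}^j\frac{\bar\rho(r_i)}{\rho(r_i^2)}.
$$
The upper limit of the product as $r\to0$ is at most $\Lambda^j$. $\blacksquare$

## V. THE DISCOUNTED PROBLEM WITH A SATURATED STAGE COST

Outside $K$, the right-hand side of (2) equals $\nu-(1-\gamma)V_\gamma(x(k))$. We show that if this quantity is positive on $K$, it is positive at every state from which $K$ can be reached, however long that takes. The hypotheses below therefore concern only $K$.

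Fix $\gamma_0\in(0,1)$, $\alpha\in\mathcal K_\infty$, and a nondecreasing function $\mu$ with $\mu(0)=0$ and $\mu(r)>0$ for $r>0$. Call a pair $(\gamma,\eta)\in[\gamma_0,1)\times[0,\infty)$ *admissible* if, for all $x\in K$,
$$
V_\gamma(x)\leq\alpha(|x|),\qquad(1-\gamma)V_\gamma(x)\leq(\rho-\mu)\big(\max\{|x|,\eta\}\big). \tag{4}
$$

**Proposition 1:** Let $\ell$ be saturated, with $K\subset\mathcal D$. There exist $\beta\in\mathcal{KL}$ and numbers $\eta(\delta)$, with $\eta(0)=0$ and $\eta(\delta)>0$ for $\delta>0$, such that (3) holds whenever $(\gamma,\eta(\delta))$ is admissible.

**Proof.** *Step 1: bounds on $\mathcal D$.* Choose $r_1>0$ with $\rho(r_1)\leq\nu/2$, and let $c:=\min\{\nu/2,\mu(r_1)\}$. Then $\rho-\mu\leq\nu-c$ everywhere. Hence $(1-\gamma)V_\gamma\leq\nu-c$ on $K$ for every admissible pair.

For $x\in\mathcal D$, let $T(x)$ be the least number of steps needed to reach $K$. Steering to a point $y\in K$ in that time gives
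$$
V_\gamma(x)\leq\nu\,\frac{1-\gamma^{T(x)}}{1-\gamma}+\gamma^{T(x)}V_\gamma(y).
$$
Consequently,
$$
\nu-(1-\gamma)V_\gamma(x)\geq c\,\gamma_0^{T(x)},\qquad V_\gamma(x)\leq\nu T(x)+\max_{y\in K}\alpha(|y|). \tag{5}
$$
From $x\notin\mathcal D$, no solution meets $K$, so $(1-\gamma)V_\gamma(x)=\nu$.

By (C), $T$ is bounded on $\{\omega\leq s\}$. So there are $c_s,M_s>0$, independent of the admissible pair, such that $\nu-(1-\gamma)V_\gamma\geq c_s$ and $V_\gamma\leq M_s$ on that set.

*Step 2: construction of $\beta$.* Take an admissible pair and an optimal solution with $\omega(x(0))\leq s$. Write $W_k:=V_\gamma(x(k))$. Whenever $|x(k)|\geq\eta$, (2) and (4) give
$$
W_k-W_{k+1}\geq\begin{cases}\mu(|x(k)|)&\text{if }x(k)\in K,\\ \nu-(1-\gamma)W_k&\text{if }x(k)\notin K.\end{cases} \tag{6}
$$
Both lower bounds are nonnegative. Let $\tau\leq\infty$ be the first time at which $|x(k)|<\eta$. Then $W_k$ is nonincreasing up to time $\tau$, and so
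$$
W_k-W_{k+1}\geq\min\{\mu(|x(k)|),c_s\}\qquad\text{for }k<\tau. \tag{7}
$$

Given $\epsilon>0$, choose $r>0$ such that the closed ball of radius $r$ lies in $K$ and $\alpha(r)<\rho(\epsilon)$. If $j\leq k<\tau$ and $|x(j)|\leq r$, then
$$
\rho(|x(k)|)\leq W_k\leq W_j\leq\alpha(r)<\rho(\epsilon),
$$
so $|x(k)|<\epsilon$. Such an index $j$ exists if $s\leq r$, namely $j=0$. By (7), it also exists if $k\geq M_s/\min\{\mu(r),c_s\}$. Before that time, the solution stays in a bounded set that depends only on $s$ and $\epsilon$, because $U$ is compact.

For $t\in\mathbb R$, let $b(s,t)$ be the supremum of $|x(k)|$ over all admissible pairs, all optimal solutions with $\omega(x(0))\leq s$, and all times $k$ with $t\leq k<\tau$. An empty supremum is zero. We have shown that $b$ is finite, tends to zero as $t\to\infty$, and tends to zero uniformly in $t$ as $s\to0$. It is nondecreasing in $s$ and nonincreasing in $t$. Therefore
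$$
\beta(s,t):=se^{-t}+\int_1^2\!\!\int_{t-1}^t b(\lambda s,\xi)\,d\xi\,d\lambda
$$
is of class $\mathcal{KL}$ and dominates $b$. This proves (3) for $k<\tau$. If $\eta=0$, then $\tau=\infty$, which settles the case $\delta=0$.

*Step 3: times $k\geq\tau$.* For $\delta>0$, choose $\eta=\eta(\delta)>0$ such that the ball of radius $\eta$ lies in $K$ and $\alpha(\eta)/\gamma_0<\rho(\delta)$. Then $W_\tau\leq\alpha(\eta)$.

If $|x(k)|<\eta$, then $W_{k+1}\leq W_k/\gamma\leq\alpha(\eta)/\gamma_0$. Otherwise $W_{k+1}\leq W_k$, by (6). By induction, $\rho(|x(k)|)\leq W_k\leq\alpha(\eta)/\gamma_0<\rho(\delta)$ for all $k\geq\tau$, and hence $|x(k)|<\delta$. $\blacksquare$

**Theorem 1:** Let $\ell$ be saturated, and suppose that $V_1(x)\leq\alpha(|x|)$ on $K$ for some $\alpha\in\mathcal K_\infty$.

(a) There is $\beta\in\mathcal{KL}$ such that, for each $\delta>0$, there is $\gamma^\star\in(0,1)$ for which (3) holds for all $\gamma\in(\gamma^\star,1)$.

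(b) Suppose also that $V_1(x)\leq C\rho(|x|)$ on $K$. If $\gamma_0\in(0,1)$ and $(1-\gamma_0)C<1$, there is $\beta\in\mathcal{KL}$ such that (3) holds with $\delta=0$ for all $\gamma\in[\gamma_0,1)$.

**Proof.** A solution with finite undiscounted cost converges to the origin, so $K\subset\mathcal D$ and Proposition 1 applies.

For (a), take $\gamma_0=1/2$ and $\mu=\rho/2$. The pair $(\gamma,\eta(\delta))$ is admissible once $\gamma\geq1/2$ and $(1-\gamma)\max_{x\in K}\alpha(|x|)\leq\rho(\eta(\delta))/2$.

For (b), take $\mu=(1-(1-\gamma_0)C)\rho$. Then $(\gamma,0)$ is admissible for all $\gamma\in[\gamma_0,1)$. $\blacksquare$

To compare with [1], let $\ell=\min\{\ell',\nu\}$. Suppose that $\ell'$ is bounded below, and its undiscounted value function is bounded above, by $\mathcal K_\infty$ functions of $|x|$. This is Assumption 2 of [1], with the norm as state measure. Then $\mathcal D=\mathbb R^n$, and item (a) applies for every $\nu>0$. The threshold $\gamma^\star$ does not depend on the initial state, and (3) bounds $|x(k)|$ itself, where [1, Section VI] bounds a saturated measure.

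Item (b) covers $\ell=\min\{x^\top Qx+u^\top Ru,\nu\}$, with $Q\succ0$, $R\succeq0$ and $\nu$ small, for any continuously differentiable plant with a stabilizable linearization. Indeed, $K$ can be taken to be a small ball, on which $V_1(x)$ and $\rho(|x|)$ are both of order $|x|^2$. A local condition thus yields asymptotic stability on all of $\mathcal D$.

## VI. NECESSITY OF SATURATION

Boundedness of the stage cost is not enough for a global result. The cost has to be exactly constant far from the origin.

**Theorem 2:** Let $n\geq2$. The following are equivalent.

(a) The stage cost is saturated.

(b) For every controllable plant, the conclusion of Theorem 1(a) holds.

(c) For every controllable analytic plant with a controllable linearization, there are $\gamma\in(0,1)$ and $R>0$ such that, from every state, some optimal solution visits $\{|x|\leq R\}$.

**Proof.** Lemma 1(a) and Theorem 1(a) show that (a) implies (b). Clearly (b) implies (c).

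Suppose that $\ell$ is not saturated. We construct a plant violating (c). It has a sequence of remote balls, each of which can be left only through a long and slightly more expensive corridor.

*Step 1: the corridors.* For every $R$, the set $\{|x|>R\}\times U$ is connected and $\ell$ is not constant on it. So $\ell$ is not locally constant on it. We can thus choose open unit balls $\mathcal B_j$, $j\geq2$, such that $\ell$ is not constant on $\mathcal B_j\times U$ and the centers satisfy $|c_2|\geq10$ and $|c_{j+1}|\geq|c_j|+10$.

Fix $j$. All objects chosen in this step depend on $j$. Let $M$ be the supremum of $\ell$ on $\mathcal B_j\times U$. Choose $(a,v)\in\mathcal B_j\times U$ and numbers $L_1,L_2$ with
$$
\ell(a,v)<L_1<M,\qquad M-(M-L_1)/j<L_2<M.
$$
Then choose an integer $H\geq2$ so large that
$$
(1-\gamma)M+\gamma L_1<(1-\gamma^{H-1})L_2\qquad\forall\gamma\in I_j:=[1/j,\,1-1/j]. \tag{8}
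$$

The set where $\ell>L_2$ is nonempty and relatively open in $\mathcal B_j\times U$. It therefore contains a point $(b,w)$ with $b\neq a$ and $w\neq v$. Put $b_0:=a$. Choose $b_1,\dots,b_H$ on the segment $[a,b]$, with $\ell(b_i,w)>L_2$, such that $d_i:=|b_i-a|$ is strictly increasing for $0\leq i\leq H$.

For $\epsilon\in(0,1)$, let $D_i$ be the closed ball of radius $\epsilon$ about $b_i$, and let $\Omega:=\{u\in U:|u-w|\leq\epsilon\}$. Fix $\epsilon=\epsilon_j$ so small that:

- $d_{i+1}-d_i>2\epsilon$ for $i<H$, every $D_i$ lies in $\mathcal B_j$, and $v\notin\Omega$;
- $\ell\leq L_1$ on $D_0\times\{v\}$, and $\ell\geq L_2$ on $D_i\times\Omega$ for $1\leq i\leq H$.

*Step 2: the plant.* Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. With $\psi(u):=\chi(|u-w|/\epsilon)$ and $b_{H+1}:=0$, define
$$
g_j(x,u):=\chi\big(|x-c_j|+\psi(u)-2\big)\Big[a+\psi(u)\sum_{i=0}^H\chi\Big(\frac{|x-b_i|}{\epsilon}\Big)(b_{i+1}-a)\Big].
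$$
The first factor is $1$ for $x\in\mathcal B_j$ and $0$ for $|x-c_j|\geq3$. Moreover, $g_j(x,v)=a$ if $|x-c_j|\leq2$, and $g_j(x,w)=0$ if $|x-c_j|\geq2$.

Take a controllable pair $(A,B)$ with $|Ax|\leq|x|/2$ for all $x$, and set
$$
g(x,u):=\chi(|x|)(Ax+Bu)+\sum_{j\geq2}g_j(x,u).
$$
The terms have disjoint supports. With $z=(x,u)$, we have $g(z)=G(z)z$, where
$$
G(z):=[A\ B]+\big(g(z)-[A\ B]z\big)\frac{z^\top}{z^\top z}.
$$
This matrix equals $[A\ B]$ near $z=0$, so it extends continuously to $\mathbb R^{n+m}$. By Fact 1, there is an analytic $F$ so close to $G$ that $f(z):=F(z)z$ has the following properties:

- its linearization $F(0)$ is controllable;
- $|f(z)-g(z)|\leq\frac14\min\{1,|z|\}$ for all $z$;
- $|f(z)-g(z)|\leq\epsilon_j/2$ whenever $|x-c_j|\leq3$ and $u\in U$.

*Step 3: the plant $f$ is controllable.* It is locally controllable because its linearization is controllable. For $|x|\leq1$ we have $|f(x,0)|\leq3|x|/4$, so the unit ball lies in $\mathcal D$.

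If $|x|>1$ and $|x-c_j|>2$ for all $j$, some input makes $g$ vanish, and this input leads into the unit ball.

If $|x-c_j|\leq2$, the input $v$ leads to within $\epsilon/2$ of $b_0$. From within $\epsilon/2$ of $b_i$, the input $w$ leads to within $\epsilon/2$ of $b_{i+1}$. Since $b_{H+1}=0$, we again reach the unit ball. Hence $\mathcal D=\mathbb R^n$, and $V_\gamma$ is finite by Lemma 1(a).

*Step 4: for $\gamma\in I_j$, no optimal solution from $a$ leaves $\mathcal B_j$.* Let $x\in\mathcal B_j\setminus D_H$. If $(x,u)\in D_i\times\Omega$ for some $i<H$, then $g(x,u)\in[a,b_{i+1}]$. Otherwise $g(x,u)=a$. In both cases, $f(x,u)$ lies in the convex hull of $D_0\cup D_H$, hence in $\mathcal B_j$.

Suppose that an optimal solution from $a$ leaves $\mathcal B_j$. There is then a time $t$ with $x(t)\in D_H$ and $x(k)\in\mathcal B_j\setminus D_H$ for all $k<t$. If $k\leq t$ and $x(k)\in D_i$ with $i\geq2$, then $k\geq1$ and
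$$
|g(x(k-1),u(k-1))-a|\geq d_i-3\epsilon/2>d_{i-1}.
$$
This forces $(x(k-1),u(k-1))\in D_{i'}\times\Omega$ for some $i'\geq i-1$.

By backward induction, the $H-1$ stage costs preceding time $t$ are all at least $L_2$. Let $y:=x(t-H+1)$. Since tails are optimal,
$$
(1-\gamma)V_\gamma(y)\geq(1-\gamma^{H-1})L_2.
$$
On the other hand, the constant input $v$ takes $y$ into $D_0$ in one step and keeps it there. Hence $(1-\gamma)V_\gamma(y)\leq(1-\gamma)M+\gamma L_1$. This contradicts (8).

Every $\gamma\in(0,1)$ belongs to $I_j$ for all large $j$, and $|c_j|\to\infty$. So (c) fails. $\blacksquare$

Theorem 2 rules out quadratic costs and smooth saturations such as $\tanh(x^\top x)$. It also rules out $\min\{x^\top x,\nu\}+u^\top u$: the input penalty must disappear far from the origin as well.

*Remark 1:* For $n\geq2$, no pair $(\ell,\gamma)$ gives global convergence for all controllable analytic plants, so some parameter must depend on the plant. Indeed, $\ell$ fails to be locally constant at some point $(c,u)$ with $c\neq0$. Rescale the state so that $|c|\geq10$, choose $j$ with $\gamma\in I_j$, and carry out the construction with this single ball.

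## VII. UNIVERSAL STAGE COSTS

**Definition 3:** A stage cost is *universal* if, for every controllable analytic plant, there are $\gamma^\star\in(0,1)$ and $\beta\in\mathcal{KL}$ such that, for all $\gamma\in(\gamma^\star,1)$, every optimal solution satisfies $|x(k)|\leq\beta(|x(0)|,k)$ for all $k\geq0$.

We can now state the main result.

**Theorem 3:** Every saturated stage cost with $\Lambda<\infty$ is universal. If $n\geq2$ and $\ell$ is monotone, the following are equivalent.

(a) The stage cost is saturated and $\Lambda<\infty$.

(b) The stage cost is universal.

(c) For every controllable analytic plant, there is $\gamma\in(0,1)$ such that, from every state, some optimal solution converges to the origin.

The necessity of $\Lambda<\infty$ rests on the polynomial
$$
P(h,p):=h+p^2\big(h+(1+h^2)p^5\big),
$$
which has two properties.

**(P1)** For each $h\in\mathbb R$, there is $p$ with $P(h,p)=0$ and $|p|\leq\min\{1,(2|h|)^{1/7}\}$.

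Indeed, $P(h,\pm1)=\pm(1\pm h)^2$. Also, $P(h,-\bar p)\leq0\leq P(h,\bar p)$ when $\bar p:=(2|h|)^{1/7}\leq1$. The intermediate value theorem gives the root.

**(P2)** If $r>0$, $r^2\leq h\leq1$ and $P(h,p)<h$, then $p^2\geq r(4r)^{-1/5}$.

Indeed, $|p|^5>h/(1+h^2)\geq r^2/2$.

**Lemma 2:** Let $n\geq2$ and let $\ell$ be monotone. There is a controllable polynomial plant such that, for every $\gamma\in(0,1)$ with $(1-\gamma)\Lambda>1$, there are states arbitrarily close to the origin from which no optimal solution converges to the origin. The same plant has this property for each cost $\min\{\ell,\nu\}$, $\nu>0$.

**Proof.** By monotonicity, $\rho(r)=\min_i\ell(re_i,0)$. Also, $\ell(z)\geq\bar\rho(r)$ whenever all coordinates of $z$ have magnitude at least $r$.

Take a sequence of values $r\to0$ along which $\bar\rho(r)/\rho(r^2)\to\Lambda$. After passing to a subsequence and relabeling the coordinates, we may assume that $\rho(r^2)=\ell(r^2e_1,0)$ along it.

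Put $h:=x_1-x_2^2$ and $p:=x_2\cdots x_n\,u_1\cdots u_m$. Define the plant by
$$
h^+=P(h,p),\qquad x_i^+=x_{i+1}\quad(2\leq i<n),\qquad x_n^+=u_1,
$$
that is, with $x_1^+=P(h,p)+(x_2^+)^2$.

To prove controllability, let $p_*$ be the root given by (P1) for the initial value of $h$, and let $s:=|p_*|^{1/(n+m-1)}$. Apply the following inputs.

1. Apply $n-1$ zero inputs, then $n-1$ inputs $(s,\dots,s)$. Throughout, $p=0$, so $h$ is unchanged. At the end, $x_2=\dots=x_n=s$.
2. Apply one input $(\pm s,s,\dots,s)$, with the sign chosen so that $p=p_*$. This sets $h$ to zero.
3. Apply $n-1$ zero inputs. This brings the state to the origin.

The maneuver takes $3n-2$ steps from any state, and $s\to0$ as $x\to0$. So the plant is controllable.

Now start from $r^2e_1$, where $r$ belongs to the chosen sequence and is so small that
$$
r\leq1/4,\qquad\bar\rho(r)\leq\rho(1),\qquad(1-\gamma)\bar\rho(r)>\rho(r^2).
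$$
The zero input costs $\rho(r^2)/(1-\gamma)$.

Along any solution converging to the origin, there is a first time $t$ with $h(t+1)<h(t)$. For $k\leq t$ we have $x_1(k)\geq h(k)\geq r^2$, so the stage cost is at least $\rho(r^2)$.

At time $t$, the stage cost is at least $\bar\rho(r)$. If $h(t)>1$, this follows from $\bar\rho(r)\leq\rho(1)$. Otherwise, (P2) gives $p^2\geq r$. Each factor of $p$ has magnitude at most one, so each has magnitude at least $\sqrt r$. Then also $x_1(t)\geq x_2(t)^2\geq r$. All coordinates of $(x(t),u(t))$ thus have magnitude at least $r$, as required.

The total cost of this solution is therefore at least
$$
\frac{1-\gamma^t}{1-\gamma}\,\rho(r^2)+\gamma^t\bar\rho(r)>\frac{\rho(r^2)}{1-\gamma},
$$
so it is not optimal.

Finally, replacing $\ell$ by $\min\{\ell,\nu\}$ preserves monotonicity. It changes neither $\ell$ near the origin nor $\rho$ and $\bar\rho$ for small arguments. The same plant therefore serves. $\blacksquare$

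**Proof of Theorem 3.** Let $\ell$ be saturated with $\Lambda<\infty$, and consider a controllable analytic plant. Lemma 1(a) provides $\alpha$ with $V_1(x)\leq\alpha(|x|)$ on $K$. The ratio $V_1(x)/\rho(|x|)$ is bounded near the origin by Lemma 1(b). It is bounded on the rest of $K$ because $\rho$ is positive and nondecreasing. Theorem 1(b) now gives universality.

Clearly (b) implies (c). If (c) holds, then $\ell$ is saturated by Theorem 2, and $\Lambda<\infty$ by Lemma 2. $\blacksquare$

The cost (1) is saturated and has $\Lambda=2$, so it is universal. For $\gamma$ close to one, it globally asymptotically stabilizes the plant of Example 1, without using that plant's homogeneity weights.

Some logarithmic behavior is unavoidable. If $\Lambda<\infty$, then $\rho(r^2)\geq\rho(r)/C$ for some $C$ and all small $r$. Iterating gives $\rho(r)\geq(\ln(1/r))^{-q}$ for some $q$ and all small $r$. Hence, for $n\geq2$, no monotone universal cost is Hölder continuous at the origin. The next result shows that giving up monotonicity does not rescue costs of power type.

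**Proposition 2:** Let $n\geq2$. Suppose that $r^b\leq\rho(r)\leq\bar\rho(r)\leq r^a$ for some $a,b>0$ and all small $r$. Then there is a controllable polynomial plant for which no $\gamma\in(0,1)$ makes the origin asymptotically stable.

**Proof.** Take an odd integer $q>2b/a$, and let
$$
x_1^+=x_1+u_1^2\Big(x_1+\sum_{i\geq2}x_i^2+(1+x_1^2)u_1^q\Big),\qquad x_i^+=u_1\quad(i\geq2).
$$
The argument for (P1), with exponent $1/(q+2)$ in place of $1/7$, shows that this plant is controllable in three steps: a zero input, a root, and a zero input.

Let $x_1>0$ and let $|x|$ be small. The zero input gives $V_\gamma(x)\leq|x|^a/(1-\gamma)$. An input that decreases $x_1$ satisfies $2|u_1|^q>|x|^2$. Since $x_2^+=u_1$, it leads to a total cost of at least $\gamma(|x|^2/2)^{b/q}$. As $2b/q<a$, such an input is not optimal when $|x|$ is small enough.

So an optimal solution that starts with $x_1>0$ cannot both stay near the origin and converge to it. $\blacksquare$

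## VIII. ARBITRARY DISCOUNT FACTORS

By Remark 1, one parameter must be adapted to the plant. It need not be $\gamma$.

**Theorem 4:** If $\Lambda=1$, the following property holds.

(A) For every locally controllable analytic plant and every $\gamma_0\in(0,1)$, there is $\nu^\star>0$ such that, for each $\nu\in(0,\nu^\star]$, the stage cost $\min\{\ell,\nu\}$ yields (3) with $\delta=0$, for some $\beta\in\mathcal{KL}$ and all $\gamma\in[\gamma_0,1)$.

Conversely, if $n\geq2$ and $\ell$ is monotone, then (A) implies $\Lambda=1$.

**Proof.** Let $\Lambda=1$. Choose $C>1$ such that $\kappa:=C(1-\gamma_0^N)<1$. Lemma 1(b) holds with this $C$ on some ball $K=\{|x|\leq r\}\subset\mathcal D$. Set $\nu^\star:=\rho(r)$.

For $\nu\leq\nu^\star$, the cost $\min\{\ell,\nu\}$ equals $\nu$ outside $K$, and its lower function is $\rho_\nu:=\min\{\rho,\nu\}$. From $x\in K$, the inputs of Lemma 1(b) reach the origin in $N$ steps. Each step costs at most $\min\{C\rho(|x|),\nu\}\leq C\rho_\nu(|x|)$. The value function of the saturated cost thus satisfies
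$$
(1-\gamma)V_\gamma(x)\leq(1-\gamma^N)\,C\rho_\nu(|x|)\leq\kappa\,\rho_\nu(|x|)\qquad\forall x\in K,\ \gamma\in[\gamma_0,1).
$$
Apply Proposition 1 with $\mu=(1-\kappa)\rho_\nu$ and with $\alpha$ from Lemma 1(a).

If $\Lambda>1$, choose $\gamma_0\in(0,1)$ with $(1-\gamma_0)\Lambda>1$. Under the hypotheses of the converse, Lemma 2 shows that (A) fails. $\blacksquare$

An example with $\Lambda=1$ is $\ell(x,u)=1/\ln\ln(3+1/|(x,u)|)$, with $\ell(0,0)=0$. With this cost, the contraction modulus of the Bellman operator can be fixed in advance, and only the saturation level depends on the plant.

## IX. PLANTS THAT ARE NOT LOCALLY CONTROLLABLE

A plant with uncontrollable stable modes may have infinite undiscounted cost under (1). The discounted problem is nevertheless stabilizing.

**Proposition 3:** Let $\ell=\ell_{\log}$. Let $f$ be continuously differentiable near the origin with a stabilizable linearization, and suppose that $K:=\{|x|\leq1/e\}\subset\mathcal D$. Then, for each $\gamma<1$ close enough to one, (3) holds with $\delta=0$ and some $\beta\in\mathcal{KL}$.

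**Proof.** A locally stabilizing linear feedback and (C) provide $c,\lambda>0$ such that every $x\in K$ admits inputs with $|(x(k),u(k))|\leq e^{c-\lambda k}|x|$ for all $k$.

For $x\in K\setminus\{0\}$, put $s:=\ln(1/|x|)\geq1$, so that $\rho(|x|)=1/s$. The stage costs along these inputs satisfy $\ell_k\leq1/\max\{1,s-c+\lambda k\}$. With $k_0:=\lceil(c+1)/\lambda\rceil$, it follows that
$$
\ell_k-\frac1s\leq\frac{c(1+c)}{s^2}\quad(k\geq0),\qquad\ell_k-\frac1s\leq-\frac1{2s^2}\quad(k\geq k_0).
$$
Hence, for $\gamma$ close enough to one, independently of $x$,
$$
(1-\gamma)V_\gamma(x)\leq\frac1s+\frac{(1-\gamma^{k_0})c(1+c)-\gamma^{k_0}/2}{s^2}\leq\frac1s-\frac1{4s^2}.
$$
Apply Proposition 1 with $\gamma_0=\gamma$, $\mu=\rho^2/4$ and $\alpha(r)=r+\rho(r)/(1-\gamma)$. $\blacksquare$

The cost (1) thus handles finite-time convergence with power-law overshoot (Theorem 3) and exponential convergence with linear overshoot (Proposition 3). No monotone cost handles all plants that combine exponential convergence with power-law overshoot.

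**Proposition 4:** Let $n\geq2$ and let $\ell$ be monotone. There is a polynomial plant with the following properties.

(a) From every state $x$, some inputs give $|(x(k),u(k))|\leq2^{-k}(|x|+4|x|^{1/7})$ for all $k$.

(b) For every $\gamma\in(0,1)$, there are states arbitrarily close to the origin from which no optimal solution converges to the origin.

**Proof.** For $1\leq i\leq n$, let $\Sigma_i$ be the plant
$$
x_i^+=P(x_i,u_1),\qquad x_l^+=x_l/2+u_1^2\quad(l\neq i).
$$
The root from (P1), followed by zero inputs, proves (a) for each $\Sigma_i$.

Suppose that (b) fails for every $\Sigma_i$, at a discount factor $\gamma_i$. Let $\bar\gamma:=\max_i\gamma_i$. Put $r_q:=2^{-5\cdot2^q}$, so that $r_{q+1}=r_q^2$. For large $q$, write $r=r_q$, choose $i$ with $\rho(r^2)=\ell(r^2e_i,0)$, and let $\gamma=\gamma_i$.

Some optimal solution of $\Sigma_i$ from $r^2e_i$ converges to the origin. Its cost is at most $\rho(r^2)/(1-\gamma)$, the cost of the zero input. Let $t$ be the first time with $x_i(t+1)<x_i(t)$. All stage costs up to and including time $t$ are at least $\rho(r^2)$.

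If $x_i(t)>1$, comparing the costs gives $\rho(1)\leq\rho(r^2)/(1-\bar\gamma)$, which is false for large $q$. So (P2) applies and gives $u_1(t)^2\geq2^{2^q-1}r$. The coordinates $x_l$, $l\neq i$, are nonnegative. They are therefore at least $r$ at times $t+1,\dots,t+2^q$. Comparing the costs again yields
$$
\rho(r_{q+1})\geq(1-\gamma^{2^q})\rho(r_q)\geq(1-\bar\gamma^{2^q})\rho(r_q).
$$
This holds for all large $q$, and $\prod_q(1-\bar\gamma^{2^q})>0$. Hence $\rho(r_q)$ does not tend to zero, a contradiction. $\blacksquare$

By item (a), this plant satisfies Assumptions 1 and 2 of [1] with a quadratic cost. Under those assumptions alone, saturation removes the word "semiglobal", but no plant-independent monotone cost removes the word "practical".

## X. CONCLUSIONS

In dimension at least two, a continuous positive definite stage cost is globally practically stabilizing for all controllable plants exactly when it is saturated. For monotone saturated costs and controllable analytic plants, global asymptotic stability corresponds to $\Lambda<\infty$. The freedom to prescribe the discount factor and tune only the saturation level corresponds to $\Lambda=1$.

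The results concern deterministic plants and exactly optimal inputs. The margin in (5) decays exponentially with the time needed to reach $K$, so the accuracy required of an approximate value function deserves a separate study. We have not characterized the non-monotone universal costs. For them, Theorem 3 gives a sufficient condition, while Theorem 2 and Proposition 2 give necessary ones.

## REFERENCES

[1] R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Stability of infinite-horizon optimal control with discounted cost," *IEEE Conference on Decision and Control*, 2014.

[2] R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. Automatic Control*, 62(6), 2017.

[3] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: for want of a local control Lyapunov function, all is not lost," *IEEE Trans. Automatic Control*, 50(5), 2005.

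[4] V. Gaitsgory, L. Grüne, and N. Thatcher, "Stabilization with discounted optimal control," *Systems & Control Letters*, 82, 2015.

[5] V. Gaitsgory, L. Grüne, M. Höger, C. M. Kellett, and S. R. Weller, "Stabilization of strictly dissipative discrete time systems with discounted optimal control," *Automatica*, 93, 2018.

[6] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Finite-horizon discounted optimal control: stability and performance," *IEEE Trans. Automatic Control*, 66(2), 2021.

[7] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality," arXiv:2604.08521, 2026.

[8] T. Westenbroek, F. Castañeda, A. Agrawal, S. Sastry, and K. Sreenath, "Lyapunov design for robust and efficient robotic reinforcement learning," arXiv:2208.06721, 2022.

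[9] J.-M. Coron, L. Grüne, and K. Worthmann, "Model predictive control, cost controllability, and homogeneity," *SIAM J. Control and Optimization*, 58(5), 2020.

[10] C. Fiedler and S. Trimpe, "Revisiting the derivation of stage costs in infinite horizon discrete-time optimal control," arXiv:2207.05373, 2022.

[11] M. A. Müller and K. Worthmann, "Quadratic costs do not always work in MPC," *Automatica*, 82, 2017.

[12] J. C. Perdomo, J. Umenberger, and M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," arXiv:2110.06418, 2021.

[13] F. V. Georgiev, K. G. Timperi, B. Sakçak, and S. M. LaValle, "Relating reinforcement learning to dynamic programming-based planning," arXiv:2603.07844, 2026.

[14] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, 1997.

[15] F. Camilli, L. Grüne, and F. Wirth, "Control Lyapunov functions and Zubov's method," *SIAM J. Control and Optimization*, 47(1), 2008.

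[16] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. American Mathematical Society*, 36, 1934.

[17] L. van den Dries, "A generalization of the Tarski–Seidenberg theorem, and some nondefinability results," *Bull. American Mathematical Society*, 15, 1986.

[18] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, 84, 1996.
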